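# Near-Monotonicity and Nearly Tight Oracle Complexity for $g$-Pseudomonotone Stochastic Mixed Variational Inequalities with a Steep Convex Term

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask what the kinks of a convex function $g$ impose on an $L$-Lipschitz $g$-pseudomonotone mapping $F$ on $\mathbb R^n$. If $y\mapsto\langle F(x),y\rangle+g(y)$ has slope at least $\Lambda$ at every point $x$ of a segment of length $d$, then $F+\partial g$ is monotone along that segment up to the factor $e^{3Ld/\Lambda}$. Suppose that this slope bound holds within distance $3R$ of the initial point, that a solution lies within distance $R$, that the oracle variance is at most $\sigma^2$, and that these constants are known. For small $\tau$, we reach mean squared residual $\tau$ with $\widetilde O(QLR/\sqrt\tau+Q^2\sigma^2/\tau)$ expected oracle calls, where $Q=1+LR/\Lambda$. For single-point oracles in unrestricted dimension, the variance term is optimal up to logarithms. If $g=\lambda\|\cdot\|_1$ and $\lambda\sqrt n\ge\|F(x^0)\|+4LR$, we obtain the complexity of monotone problems, although $F+\partial g$ need not be monotone.

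**Key words:** *stochastic mixed variational inequality, $g$-pseudomonotone, $\ell_1$ regularization, oracle complexity, lower bound*

**Mathematics Subject Classification:** *47H05, 65K15, 90C15, 90C33, 90C60*

## 1 Introduction

Let $g:\mathbb R^n\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous, with domain $D$, and let $F(x)=\mathbb E[f(x,\xi)]$. The stochastic mixed variational inequality (SMVI) asks for $x\in D$ such that
$$\varphi(x,y):=\langle F(x),y-x\rangle+g(y)-g(x)\ge0,\quad\forall y\in D.\tag{1.1}$$
The mapping $F$ is called $g$-pseudomonotone if $\varphi(x,y)\ge0$ implies $\varphi(y,x)\le0$ for all $x,y\in D$.

For pseudomonotone stochastic variational inequalities, Iusem et al. [12] reached mean squared residual $\tau$ with about $\tau^{-2}$ oracle calls. Their line search version [13] costs an additional factor $n$. He and Long [11] gave a bound of order $n\tau^{-2}$, up to logarithms, for the $g$-pseudomonotone SMVI. The order $\tau^{-2}$ also appears in Kotsalis et al. [16] and in the recent work of Xiao et al. [21]. For monotone problems the better bound $\widetilde O(LR/\sqrt\tau+\sigma^2/\tau)$ is known. It was proved by Chen and Luo [5] without constraints, by Ji et al. [14] with constraints, and by Lee and Kim [17] for inclusions.

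These pseudomonotone bounds make no use of the shape of $g$. Yet $g$ is part of the hypothesis on $F$, and the experiments in [11] use both $\lambda\|\cdot\|_1$ and $\lambda\|\cdot\|_2$, whose kinks are very different. This suggests a question: *how much monotonicity do the kinks of $g$ force on $F$, and what is it worth in oracle calls?*

Several classical results extract monotonicity from generalized monotonicity. Karamardian et al. [15] showed that the Jacobian of a pseudomonotone mapping is positive semidefinite on the hyperplane orthogonal to the value of the mapping. Debreu and Koopmans [7] and Crouzeix and Hassouni [6] studied the constraints imposed by a separable structure. Hadjisavvas [10] deduced monotonicity from the quasimonotonicity of all translates along a suitable line. Our inequality is in the same spirit, but it uses one fixed $g$ and needs no separability.

**Contributions.** The answer depends on one quantity, the slope of $\varphi(x,\cdot)$ at $x$.

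(a) A lower bound $\Lambda$ on this slope limits the failure of monotonicity of a Lipschitz $g$-pseudomonotone mapping (Theorem 3.1). The estimate is sharp up to a constant factor. For $g=\lambda\|\cdot\|_1$, the defect on $k$ coordinates is of order $L\sqrt{k/n}$ when $k\le n/2$ and those components of $F$ are $O(\lambda)$.

(b) Under (A0)–(A2) below and for small $\tau$, a backward-forward method with known constants needs $\widetilde O(QLR/\sqrt\tau+Q^2\sigma^2/\tau)$ expected oracle calls (Theorem 4.4). For fixed $\Lambda$ this replaces $\tau^{-2}$ by $\tau^{-1}$, with no dependence on $n$. To our knowledge, the published dimension-free bounds covering this class are of order $\tau^{-2}$.

(c) For single-point oracles in unrestricted dimension, the term $Q^2\sigma^2/\tau$ is optimal up to logarithms (Theorem 5.2 and Remark 5.3).

Section 2 fixes the notation and assumptions. Section 3 proves the inequality, Section 4 analyses the algorithm, and Section 5 gives the lower bound. Section 6 concludes.

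## 2 Preliminaries

We write $\mathbb B(c,r)$ for the closed Euclidean ball, $P_C$ for the projection onto $C$, and $\iota_C$ for the indicator function. Put
$$T:=F+\partial g,\qquad \mathrm{Res}(x):=\mathrm{dist}(0,T(x)),$$
with $\mathrm{Res}(x)=+\infty$ if $T(x)=\emptyset$. Both $\mathrm{prox}_{\alpha g}$ and $I-\mathrm{prox}_{\alpha g}$ are nonexpansive [3]. In particular, $\mathrm{Res}(x)$ dominates the natural residual $\|x-\mathrm{prox}_g(x-F(x))\|$ used in [11].

For $x,y\in D$ define
$$\Delta(x,y):=\langle F(y)-F(x),y-x\rangle=-\varphi(x,y)-\varphi(y,x),\qquad \psi(x,y):=\tfrac12[\varphi(x,y)-\varphi(y,x)].$$
The *slope* at $x\in D$ is
$$\mathrm{sl}(x):=\limsup_{D\ni w\to x,\ w\ne x}\frac{|\varphi(x,w)|}{\|w-x\|}.$$
If $x\in\operatorname{int}D$, the subgradient inequality gives $\mathrm{sl}(x)\ge\|u\|$ for *every* $u\in T(x)$. Thus a kink of $g$ keeps the slope large even where the residual vanishes.

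For $g=\lambda\|\cdot\|_1$, choose a subgradient with all entries $\pm\lambda$, whose signs agree with those of $F_i(x)$ wherever $x_i=0$. This gives
$$\mathrm{sl}(x)\ge\max\Big\{\lambda\sqrt{\#\{i:x_i=0\}},\ \ \lambda\sqrt n-\|F(x)\|,\ \ \Big(\sum_i(\lambda-|F_i(x)|)^2\Big)^{1/2}\Big\}.\tag{2.1}$$

**Assumption 2.1 (A0).** $F$ is $L$-Lipschitz on $\mathbb R^n$ and $g$-pseudomonotone on $D$.

**Assumption 2.2 (A1).** Problem (1.1) has a solution $x^*\in\mathbb B(x^0,R)$, and $\mathbb E\|f(x,\xi)-F(x)\|^2\le\sigma^2$ on $\mathbb B(x^0,5R)$.

**Assumption 2.3 (A2).** $\mathrm{sl}(x)\ge\Lambda>0$ for all $x\in D\cap\mathbb B(x^0,3R)$.

The oracle is *single-point*: each call draws a new independent $\xi$ and returns $f(x,\xi)$ at one point. The noise hypothesis of [11] implies the variance bound in (A1), with $\sigma=\delta_2(x^*)+6L_2R$ in the notation of [11, Lemma 2.3].

**Lemma 2.1.** *Assume (A0). Let $s\mapsto x_s$ and $s\mapsto y_s$ be affine maps from $[0,1]$ to $D$ with $\Delta(x_s,y_s)<0$ for all $s$. Then $\psi(x_0,y_0)$ and $\psi(x_1,y_1)$ are nonzero and have the same sign.*

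*Proof.* A lower semicontinuous convex function is continuous on each segment of its domain, so $s\mapsto\psi(x_s,y_s)$ is continuous. At a zero we would have $\varphi(x_s,y_s)=\varphi(y_s,x_s)=-\Delta(x_s,y_s)/2>0$, contrary to (A0). □

## 3 A Near-Monotonicity Inequality

Fix distinct $x,y\in D$. Put $d=\|y-x\|$, $v=(y-x)/d$ and $z(t)=x+tv$. For almost every $t\in(0,d)$, both of the following are defined:
$$a(t):=\frac{d}{dt}\langle F(z(t)),v\rangle,\qquad p(t):=\langle F(z(t)),v\rangle+\frac d{dt}g(z(t)).$$

**Theorem 3.1** (near-monotonicity). *Assume (A0), and let $\mathrm{sl}\ge\Lambda>0$ on the open segment $(x,y)$. Put $\kappa=3L/\Lambda$.*

(i) *$a(t)\ge-\kappa|p(t)|$ whenever both sides are defined.*

(ii) *For all $u\in T(x)$ and $w\in T(y)$,*
$$\langle w-u,y-x\rangle\ge-(e^{\kappa d}-1)\,|\langle u,y-x\rangle|.\tag{3.1}$$

*Proof.* (i) Fix $t$ and write $z,a,p$ for the values at $t$. Reversing $v$ if necessary, assume $p\ge0$. Suppose that $a<-\kappa p$.

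We first exclude $p=0$. In that case convexity gives $\varphi(z,z\pm hv)\ge0$ for small $h>0$, and (A0) then gives
$$\psi(z,z+hv)\ge0\ge\psi(z-hv,z).$$
But $\Delta(z-(1-s)hv,\,z+shv)=h^2(a+o(1))<0$, uniformly in $s\in[0,1]$. This contradicts Lemma 2.1. Hence $p>0$.

Since $|a|\le L$, we can choose $q$ with $p/\Lambda<q<|a|/(3L)\le1/3$. Choose $\Lambda'<\Lambda$ with $q\Lambda'>p$. By the definition of the slope, there are a sign $\varsigma\in\{-1,1\}$ and points $w_k\to z$ in $D\setminus\{z\}$ such that
$$\varsigma\,\varphi(z,w_k)\ge\Lambda'\|w_k-z\|.$$
Put $h_k=\|w_k-z\|/q$ and $y_k=z+\varsigma h_kv$. For large $k$ we have $y_k\in D$, and every $w'\in[z,w_k]$ satisfies
$$\begin{aligned}\Delta(w',y_k)&=\Delta(z,y_k)-\langle F(y_k)-F(z),w'-z\rangle-\langle F(w')-F(z),y_k-w'\rangle\\&\le h_k^2\big(a+o(1)+2Lq+Lq^2\big)<0.\end{aligned}$$
On the other hand, $\psi(w',y_k)=\varphi(z,y_k)-\varphi(z,w')+O(h_k^2)$. Therefore, for large $k$,
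$$\varsigma\,\psi(z,y_k)=ph_k+o(h_k)>0,\qquad \varsigma\,\psi(w_k,y_k)\le(p-q\Lambda')h_k+o(h_k)<0.$$
This again contradicts Lemma 2.1.

(ii) Extend $p$ to all of $[0,d]$ by using the right derivative of $g$ in the interior and setting $p(0)=\langle u,v\rangle$, $p(d)=\langle w,v\rangle$. Then $p$ is the sum of the Lipschitz function $\langle F(z(\cdot)),v\rangle$ and a bounded nondecreasing function. By (i),
$$p(s)-p(t)\le\kappa\int_s^t|p|,\qquad 0\le s\le t\le d.\tag{3.2}$$
Let $e(t)=(p(0)-p(t))_+$. If $e(t)>0$, put $s_*=\sup\{s\le t:p(s)\ge p(0)\}$. On $(s_*,t]$ we have $|p|\le|p(0)|+e$. Apply (3.2) at points $s$ that tend to $s_*$ and satisfy $p(s)\ge p(0)$. This gives
$$e(t)\le\kappa\int_0^t\big(|p(0)|+e\big),$$
which also holds when $e(t)=0$. Gronwall's inequality yields $e(d)\le(e^{\kappa d}-1)|p(0)|$, and (3.1) follows. □

**Remark 3.2.** Suppose that $\langle u,y-x\rangle>\langle w,y-x\rangle$. By (A0) and by (3.1) applied in both orders, these two numbers have the same sign, and their ratio lies in $[e^{-\kappa d},e^{\kappa d}]$. This is the sense in which $T$ is monotone up to a factor.

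**Corollary 3.3.** *Assume (A0) with $g=\lambda\|\cdot\|_1$. Let $x,y$ be supported in a set $I$ of $k<n$ coordinates, and let $\|(F_i)_{i\in I}\|\le G$ on $[x,y]$. Then*
$$\Delta(x,y)\ge-3L\,\frac{\sqrt k+G/\lambda}{\sqrt{n-k}}\,\|y-x\|^2.$$

*Proof.* On the segment, $|p|\le G+\lambda\sqrt k$, and (2.1) gives $\mathrm{sl}\ge\lambda\sqrt{n-k}$. Integrate Theorem 3.1(i). □

The next example uses Dinkelbach's parametrization [8] of a fractional program.

**Example 3.1.** Let $g$ be a norm with Lipschitz constant $\gamma$. Let $c>0$, and let $b\neq0$ satisfy $|\langle b,\cdot\rangle|\le g/2$. Define
$$\theta(x)=\frac{g(x)}{\max\{g(x),\,c+\langle b,x\rangle\}},\qquad F(x)=-\theta(x)b.$$
Put $h=g-c-\langle b,\cdot\rangle$, so that $\theta<1$ exactly where $h<0$. Then
$$\varphi(x,y)=\begin{cases}(c+\langle b,y\rangle)(\theta(y)-\theta(x)),&\theta(x)<1,\ \theta(y)<1,\\ h(y)-h(x),&\theta(x)=1.\end{cases}$$
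If $\theta(x),\theta(y)$ are both below $1$ or both equal to $1$, then $\varphi(x,y)$ and $\varphi(y,x)$ have opposite signs or both vanish. If $\theta(x)=1>\theta(y)$, then $\varphi(x,y)<0$. Hence $F$ is $g$-pseudomonotone.

On the convex set $\{h\le0\}$ we have $c+\langle b,x\rangle\ge2c/3$ and
$$\theta(x)-\theta(y)=\frac{g(x)-g(y)-\theta(y)\langle b,x-y\rangle}{c+\langle b,x\rangle}.$$
Outside this set $\theta=1$. Thus $F$ is $L$-Lipschitz with $L=9\gamma\|b\|/(4c)$.

Now take $g=\lambda\|\cdot\|_1$ and $b=\frac\lambda2\mathbf 1_I$ with $|I|=k$. Along the ray $t\mathbf 1_I$, as $t\downarrow0$,
$$a\to-\frac{\lambda^2k}{2c}=-\frac49L\sqrt{\frac kn},\qquad p\to\lambda\sqrt k,\qquad \mathrm{sl}\to\lambda\sqrt n.$$
So the constant $3$ in Theorem 3.1(i) cannot be replaced by a number below $4/9$, and the order $\sqrt{k/n}$ in Corollary 3.3 is attained. Since $g$ is linear on the ray, $T$ is not monotone either.

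In contrast, $g=\lambda\|\cdot\|_2$ and $b=\frac\lambda2e_1$ give $a\to-\frac49L$ in every dimension.

## 4 Algorithm and Oracle Complexity Analysis

Throughout this section, assume (A0)–(A2) and $0<\sqrt\tau\le\min\{LR,\Lambda/48\}$.

### 4.1 Algorithm

Let $B=\mathbb B(x^0,5R)$. We replace $f(x,\xi)$ by $f(P_Bx,\xi)$ and keep the notation $f,F,T$. The Lipschitz and variance bounds then hold everywhere. We use $g$-pseudomonotonicity only inside $B$, where nothing has changed.

Set
$$\varepsilon=\frac{\sqrt\tau}9,\quad \rho=\min\Big\{R,\frac\Lambda{48L}\Big\},\quad \mu=\frac{5\varepsilon}\rho<L,\quad \alpha=\frac1{14L},\quad J=\Big\lceil\log_2\frac L\mu\Big\rceil,\quad \mu_j=2^j\mu,$$
$$\varepsilon_1=\frac{\varepsilon}{140(J+1)},\quad N_j=1+\Big\lfloor\frac{\mu_j\sigma^2}{L\varepsilon_1^2}\Big\rfloor,\quad K_0=\Big\lceil\frac2{\alpha\mu}\ln\frac{72\mu^2R^2}{\varepsilon_1^2}\Big\rceil,\quad K_j=\Big\lceil\frac6{\alpha\mu_j}\Big\rceil\ (j\ge1).$$
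For a centre $c\in\mathbb B(x^0,R)$, define
$$\nu(x)=4L\Big(1-\frac{\rho}{\|x-c\|}\Big)_+,\qquad A_c(x)=(\mu+\nu(x))(x-c),$$
with $\nu(c)=0$. Equivalently, $A_c(x)=\mu(x-c)+4L(x-P_{\mathbb B(c,\rho)}x)$, so $A_c$ is $(\mu+4L)$-Lipschitz.

**Algorithm 1** (Local backward-forward method with centre $c$)

**Initialization:** Set $z^0=c$ and $j=0$.

**Step 1.** Let $G_j(x)=F(x)+A_c(x)+\sum_{i=1}^j\mu_{i-1}(x-z^i)$. Each evaluation of $\widehat G_j$ below replaces $F$ by the mean of $N_j$ new samples.

**Step 2.** Starting from $x=z^j$, repeat $K_j$ times:
$$u=\widehat G_j(x),\qquad y=\mathrm{prox}_{\alpha g}(x-\alpha u),\qquad x\leftarrow y+\alpha(u-\widehat G_j(y)).$$
Set $z^{j+1}=x$. If $j<J$, increase $j$ and go to Step 1.

**Step 3.** Put $\pi=z^{J+1}-\alpha\widehat G_J(z^{J+1})$. Return $y=\mathrm{prox}_{\alpha g}(\pi)$ and $s=(\pi-y)/\alpha\in\partial g(y)$.

**Algorithm 2** (Main method)

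**Initialization:** Set $c=x^0$ and $k=0$. Each $\widehat F$ below is the mean of $N=1+\lfloor16\sigma^2/\varepsilon^2\rfloor$ new samples.

**Step 1.** Obtain $(y,s)$ from Algorithm 1 with centre $c$.

**Step 2.** Let $V_k$ be the median of $M_k=5+2\lceil\log_2(k+1)\rceil$ independent values of $\|\widehat F(y)+s+A_c(y)\|$. *Accept* if $V_k\le2\varepsilon$ and $y\in B$. Otherwise increase $k$ and go to Step 1.

**Step 3.** If $\|y-c\|\le\rho$, stop and output $\hat x=y$. Otherwise *move* the centre:
$$c\leftarrow P_{\mathbb B(x^0,R)}\Big(c-\frac{\widehat F(y)+s}{\mu+\nu(y)}\Big).$$
Increase $k$ and go to Step 1.

**Remark 4.1.** Step 2 of Algorithm 1 is Tseng's step [20] with two independent batches, as in [11]. The doubling regularization is due to Allen-Zhu [1] and was adapted to monotone problems in [5, 14, 17]. The move is a hybrid proximal extragradient step [19], the localization is related to ball oracles [4], and the median device goes back to [18]. The new point is that Theorem 3.1 makes these tools applicable on balls of radius about $\Lambda/L$, which does not shrink with $\tau$.

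### 4.2 Analysis of the local method

Write $S_j=G_j+\partial g$. Each $G_j$ is $7L$-Lipschitz, since $\mu_j<2L$.

**Lemma 4.2.** (i) *If $b\in S_0(x)$ and $\|b\|\le2\mu\rho$, then $\langle w-b,y-x\rangle\ge\frac\mu2\|y-x\|^2$ for every $y$ and every $w\in S_0(y)$.*

(ii) *If $y\notin B$ and $w\in S_0(y)$, then $\|w\|\ge2LR$. Moreover, every $S_j$ has a zero.*

*Proof.* (i) Since $\nu$ is a nondecreasing function of the distance to $c$, expansion gives
$$\langle A_c(y)-A_c(x),y-x\rangle\ge\Big(\mu+\frac{\nu(x)+\nu(y)}2\Big)\|y-x\|^2.\tag{4.1}$$
If $x$ or $y$ lies outside $\mathbb B(c,2\rho)$, then $\nu(x)+\nu(y)\ge2L$. The claim then follows from the Lipschitz continuity of $F$ and the monotonicity of $\partial g$.

Otherwise $[x,y]\subset\mathbb B(x^0,3R)$ and $\kappa\|y-x\|\le4\kappa\rho\le1/4$. The vector $u=b-A_c(x)\in T(x)$ has norm at most $4\mu\rho+2\rho\nu(x)$. By (3.1), the contribution of $T$ is at least
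$$-2\kappa\|u\|\|y-x\|^2\ge-\Big(\frac\mu2+\frac{\nu(x)}4\Big)\|y-x\|^2.$$
Adding (4.1) proves (i).

(ii) Let $y\notin B$ and $r=\|y-x^*\|$. Then $r\ge4R$, $\nu(y)\ge3L$ and $\langle y-c,y-x^*\rangle\ge r^2/2$. Hence
$$\langle G_0(y)-F(x^*),y-x^*\rangle\ge Lr^2/2.$$
Since $-F(x^*)\in\partial g(x^*)$, we get $\|w\|\ge Lr/2\ge2LR$.

The same estimate shows that $\langle G_j(y)-F(x^*),y-x^*\rangle>0$ when $\|y\|$ is large. By Brouwer's theorem, the mixed variational inequality for $(G_j,g)$ has a solution on any large ball centred at $x^*$. Testing it against $x^*$ shows that this solution lies inside the ball. It is therefore a zero of $S_j$. □

**Lemma 4.3.** *With probability at least $3/4$, the output of Algorithm 1 satisfies $\|F(y)+s+A_c(y)\|\le\varepsilon$.*

*Proof.* We treat the exact subproblems first and then the sampling error.

*Exact subproblems.* Let $\Omega_0$ be the sure event and let $\Sigma_0=0$. We show inductively that, on an event $\Omega_j$, the operator $S_j$ has a zero $z_j^*$ satisfying
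$$\langle w,y-z_j^*\rangle\ge\frac{\mu_j}2\|y-z_j^*\|^2\quad\text{for all }y\text{ and }w\in S_j(y).\tag{4.2}$$
Such a zero is unique. For $j=0$ this is Lemma 4.2, which also gives $\|c-z_0^*\|\le6R$.

On $\Omega_{j-1}$, define
$$e_j=\|z^j-z_{j-1}^*\|,\qquad \Sigma_j=\Sigma_{j-1}+\mu_{j-1}e_j,\qquad \Omega_j=\Omega_{j-1}\cap\{\Sigma_j\le\mu\rho\}.$$
Let $z_j^*$ be any zero of $S_j$. Then $\mu_{j-1}(z^j-z_j^*)\in S_{j-1}(z_j^*)$, so (4.2) for $j-1$ gives $\langle z^j-z_j^*,z_j^*-z_{j-1}^*\rangle\ge0$. Consequently,
$$\|z^j-z_j^*\|\le e_j,\qquad\|z_j^*-z_{j-1}^*\|\le e_j.\tag{4.3}$$
Put $b_j=\sum_{i=1}^j\mu_{i-1}(z_j^*-z^i)$, so that $-b_j\in S_0(z_j^*)$. We have
$$b_j-b_{j-1}=(\mu_{j-1}-\mu)(z_j^*-z_{j-1}^*)+\mu_{j-1}(z_j^*-z^j).$$
Thus $\|b_j\|\le2\Sigma_j$, which is at most $2\mu\rho$ on $\Omega_j$. Lemma 4.2(i) now gives (4.2), even with modulus $\mu_j-\mu/2$.

*Sampling error.* Work on $\Omega_j$ and consider one update $x\mapsto x^+$ in Step 2. Let $\eta_1,\eta_2$ be its two sampling errors. Then
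$$w:=\frac{x-y}\alpha-u+G_j(y)\in S_j(y),\qquad x^+=x-\alpha(w+\eta_2),$$
$$\|\alpha w-(x-y)\|^2\le\tfrac12\|x-y\|^2+2\alpha^2\|\eta_1\|^2.$$
The error $\eta_2$ has mean zero given $y$ and $w$. Taking conditional expectations and using (4.2) and $\alpha\mu_j\le1/2$, we obtain
$$\begin{aligned}\mathbb E\|x^+-z_j^*\|^2&\le\|x-z_j^*\|^2-\mathbb E\big[\tfrac12\|x-y\|^2+\alpha\mu_j\|y-z_j^*\|^2\big]+3\alpha^2\sigma^2/N_j\\&\le(1-\alpha\mu_j/2)\|x-z_j^*\|^2+3\alpha^2\sigma^2/N_j.\end{aligned}$$
After $K_j$ updates, conditionally on the start of stage $j$,
$$\mu_j^2\,\mathbb E e_{j+1}^2\le \exp(-\alpha\mu_jK_j/2)\,\mu_j^2\|z^j-z_j^*\|^2+\varepsilon_1^2/2.$$
For $j=0$ the first term is at most $\varepsilon_1^2/2$. For $j\ge1$ it is at most $4\exp(-3)\mu_{j-1}^2e_j^2$, by (4.3). Induction gives
$$\mathbb E[\mathbf 1_{\Omega_j}\mu_j^2e_{j+1}^2]\le\varepsilon_1^2,\qquad 0\le j\le J.\tag{4.4}$$

*The output.* Let $\eta$ be the sampling error in Step 3. Then $\mathbb E\|\eta\|\le\varepsilon_1$, because $\mu_J\ge L$. On $\Omega_J$, put $\pi^*=z_J^*-\alpha G_J(z_J^*)$, so that
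$$\|\pi-\pi^*\|\le\tfrac32e_{J+1}+\alpha\|\eta\|.$$
Nonexpansiveness gives $\|y-z_J^*\|\le\|\pi-\pi^*\|$ and $\|s+G_J(z_J^*)\|\le14L\|\pi-\pi^*\|$. Since $G_0(z_J^*)-G_J(z_J^*)=-b_J$, on $\Omega_J$ we have
$$\|G_0(y)+s\|\le\|b_J\|+21L\|\pi-\pi^*\|\le W:=32\sum_{j=0}^J\mathbf 1_{\Omega_j}\mu_je_{j+1}+\tfrac32\|\eta\|.$$
By (4.4), $\mathbb EW\le34(J+1)\varepsilon_1\le\varepsilon/4$. Hence $W\le\varepsilon$ with probability at least $3/4$. On that event, induction on $j$ gives $\Sigma_j\le\varepsilon/32\le\mu\rho$, so $\Omega_J$ occurs. □

### 4.3 Oracle complexity

**Theorem 4.4** (oracle complexity). *Assume (A0)–(A2) and $0<\sqrt\tau\le\min\{LR,\Lambda/48\}$. Put $Q=1+LR/\Lambda$ and $\ell=\ln(eLR/\sqrt\tau)$. Algorithm 2 stops almost surely, and $\mathbb E[\mathrm{Res}(\hat x)^2]\le\tau$. The expected number of oracle calls is*
$$O\Big(\frac{QLR}{\sqrt\tau}\,\ell+\frac{Q^2\sigma^2}\tau\,\ell^3\Big),$$
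*and the expected number of proximal evaluations is $O(QLR\,\ell/\sqrt\tau)$. The implied constants are absolute.*

*Proof.* At iteration $k$, put $v_k=F(y)+s+A_c(y)$ and $\zeta_k=(|V_k-\|v_k\||-\varepsilon)_+$. Set $\zeta_k=0$ after termination.

For $r\ge1$, one batch has error above $r\varepsilon$ with probability at most $(4r)^{-2}$. The median can have such an error only if more than half of the batches do. Hence, conditionally on $(y,s)$ and the past,
$$\mathbb P\big(|V_k-\|v_k\||>r\varepsilon\big)\le(2r)^{-M_k}\le(2r)^{-5}(k+1)^{-2}.$$
Integration gives $\mathbb E\zeta_k^2\le\varepsilon^2/(48(k+1)^2)$, so $\sum_k\mathbb E\zeta_k^2\le\varepsilon^2/25$.

By Lemmas 4.2(ii) and 4.3, each iteration is accepted with conditional probability at least $\frac34\cdot\frac{31}{32}>\frac23$. On acceptance,
$$\|v_k\|\le3\varepsilon+\zeta_k,\qquad\|v_k\|^2\le12\varepsilon^2+4\zeta_k^2.$$

Consider a move $c\mapsto c^+$. Put $u=F(y)+s$ and $\omega=\mu+\nu(y)$. Since $y\in B$ and $\varphi(x^*,y)\ge0$, (A0) gives $\langle u,y-x^*\rangle\ge0$. Also $u/\omega-(c-y)=v_k/\omega$. Averaging over the last batch, we get
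$$\begin{aligned}\mathbb E\|c^+-x^*\|^2&\le\|c-x^*\|^2-\|c-y\|^2+\frac{\|v_k\|^2+\varepsilon^2/16}{\mu^2}\\&\le\|c-x^*\|^2-\frac{\rho^2}2+\frac{4\rho^2\zeta_k^2}{25\varepsilon^2}.\end{aligned}$$
At all times $\|c-x^*\|\le2R$. So, from any iteration onward, the conditional expected number of moves is at most $8R^2/\rho^2+1$. Every acceptance except the last is a move. The conditional expected number of remaining iterations is therefore at most $15R^2/\rho^2$.

By Markov's inequality on successive blocks, the total number $K$ of iterations satisfies
$$\mathbb P\big(K>j\lceil30R^2/\rho^2\rceil\big)\le2^{-j}.$$
Thus $K$ is finite almost surely, and $\mathbb E[K\ln(K+1)]=O(R^2\ell/\rho^2)$.

At the final iteration $k$, we have $\|A_c(y)\|\le\mu\rho=5\varepsilon$. Therefore $\mathrm{Res}(\hat x)\le8\varepsilon+\zeta_k$, and
$$\mathbb E[\mathrm{Res}(\hat x)^2]\le(8\varepsilon+\varepsilon/5)^2\le\tau.$$

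Finally, $J=O(\ell)$, $K_0=O(L\ell/\mu)$, and $K_j=O(L/\mu_j)$ for $j\ge1$. One run of Algorithm 1 thus uses $O(L\rho\ell/\varepsilon)$ proximal evaluations and $O(L\rho\ell/\varepsilon+\sigma^2\ell^3/\varepsilon^2)$ oracle calls. The remaining steps of iteration $k$ use at most $(M_k+1)N$ calls. Summing and using $R/\rho\le48Q$ proves the bounds. □

**Corollary 4.5.** *Assume (A0) and (A1) with $g=\lambda\|\cdot\|_1$.*

(i) *If $\lambda\sqrt n\ge\|F(x^0)\|+4LR$ and $\sqrt\tau\le LR/48$, then $O(LR\ell/\sqrt\tau+\sigma^2\ell^3/\tau)$ expected oracle calls suffice.*

(ii) *If at each point of $\mathbb B(x^0,3R)$ at least $k\ge1$ components satisfy $|F_i|\le\lambda/2$, then Theorem 4.4 applies with $\Lambda=\lambda\sqrt k/2$.*

*Proof.* Both claims follow from (2.1). In (i), $\|F\|\le\|F(x^0)\|+3LR$ on $\mathbb B(x^0,3R)$, so we may take $\Lambda=LR$. □

**Remark 4.6.** The bound in (i) agrees, up to logarithms, with the bounds for monotone problems in [5, 14, 17]. Its hypotheses do not imply monotonicity: the $\ell_1$ mapping of Example 3.1 satisfies them with $R=\lambda\sqrt n/(5L)$ and any $\|x^0\|\le R$. By (ii), a single uniformly inactive coordinate already gives the order $\tau^{-1}$ in every dimension.

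## 5 Lower Bound

We hide a chain of coordinates behind Bernoulli noise, following the probabilistic zero-chain technique of Arjevani et al. [2]. This requires a chain that is pseudomonotone and can be given a prescribed slope.

For $m\ge1$ and $p\in\mathbb R^m$, set $s_0=0$, $s_m=1$, and
$$s_i=\min\Big\{1,\sum_{j\le i}e^{1-p_j}\Big\}\quad(0<i<m),\qquad \pi_i(p)=s_i-s_{i-1},\qquad u(p)=-\frac{\pi(p)}{\|\pi(p)\|}.$$
Thus $\pi(p)$ is a probability vector. For $k\le m$, let $u^{(k)}$ be the same field built with $k$ in place of $m$ and padded with zeros. It depends only on $p_1,\dots,p_{k-1}$. If $p_k\le1$, then $u(p)=u^{(k)}(p)$.

**Lemma 5.1.** *The field $u$ is pseudomonotone and $\sqrt2$-Lipschitz. If $\pi_m(p)=0$, then $\langle-u(p),p\rangle\le\sqrt m(1+\ln m)$.*

*Proof.* Write $\pi_i(p)=c_i(p)e^{-p_i}$, and let $k$ be the first index with $s_k=1$. Then
$$c(p)=(e,\dots,e,c_k,0,\dots,0),$$
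where $c_k>0$, and $c_k\le e$ if $k<m$. Such vectors are totally ordered componentwise.

Suppose that $\langle\pi(p),p'-p\rangle\le0$. Jensen's inequality gives
$$\sum_ic_i(p)e^{-p_i'}\ge1=\sum_ic_i(p')e^{-p_i'},$$
so $c(p)\ge c(p')$. Hence $\sum_i\pi_i(p')e^{p_i'-p_i}\le1$. A second application of Jensen's inequality gives $\langle\pi(p'),p'-p\rangle\le0$. This proves pseudomonotonicity.

The map $\pi$ is locally Lipschitz and piecewise smooth. On the piece with index $k$, we have $d\pi_i=-\pi_i\,dp_i$ for $i<k$ and $d\pi_k=\sum_{i<k}\pi_i\,dp_i$. Thus $\|d\pi\|\le\sqrt2\|\pi\|\|dp\|$, which gives the Lipschitz bound for $u$.

If $\pi_m=0$, then $p_i\le1+\ln(1/\pi_i)$ whenever $\pi_i>0$. So $\langle\pi,p\rangle\le1+\ln m$. The last claim follows from $\|\pi\|\ge m^{-1/2}$. □

**Theorem 5.2** (lower bound). *Let $0<2\sqrt\tau\le\Lambda\le LR/50$ and $\sigma\ge0$. There are a dimension $n$, a compact convex set $X$, and a finite family of problems satisfying (A0)–(A2), all with $x^0=0$ and $g=\Lambda\|\cdot\|_1+\iota_X$, with the following property. Every randomized single-point algorithm that achieves $\mathbb E[\mathrm{Res}(\hat x)^2]\le\tau$ on the whole family needs, on some member, at least*
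$$c_0\,\frac{(LR/\Lambda)^2}{\ln^2(LR/\Lambda)}\Big(1+\frac{\sigma^2}\tau\Big)$$
*expected oracle calls. Here $c_0>0$ is absolute.*

*Proof.* Put $a=2\sqrt\tau$, $\delta=5\Lambda/L$ and $q=\min\{1,a^2/\sigma^2\}$, with $q=1$ if $\sigma=0$. Let $m$ be the largest integer with
$$\delta\sqrt m(1+\ln m)\le R/4.$$
Then $m\ge2$, and $m-1$ is at least a constant multiple of $(LR/\Lambda)^2/\ln^2(LR/\Lambda)$. We show that $M_0=(m-1)/(32q)$ expected calls do not suffice.

*Lifting the field.* For $w\in\mathbb R^m$ and $r\in[0,1/3]$, the contraction principle gives a unique $U=U(w,r)$ with
$$U=u(w-rU).$$
It is a nonpositive unit vector, and Lemma 5.1 gives
$$\|U(w,r)-U(w',r')\|\le3\big(\|w-w'\|+|r-r'|\big).$$
Define $U^{(k)}$ in the same way from $u^{(k)}$. It is supported on the first $k$ coordinates and depends only on $r,w_1,\dots,w_{k-1}$. If $w_k\le1/2$, then $(w-rU)_k\le1$, so $U=U^{(k)}$.

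*The problems.* Take $m$ disjoint blocks of $b$ coordinates, where $b$ is chosen below. Pick an index $I_k$ uniformly and independently in each block. Let $E:\mathbb R^m\to\mathbb R^{mb}$ be the linear map sending $e_k$ to $e_{I_k}$. With $n=1+mb$, define
$$X=\Big[0,\frac{a\delta}{3\Lambda}\Big]\times\{x\in\mathbb R_+^{mb}:\|x\|\le R/2\},\qquad r(t)=\frac13-\frac{\Lambda t}{a\delta},$$
$$F(t,x)=\big(0,\ -\Lambda\mathbf 1+aE\,U(E^{\mathsf T}x/\delta,\,r(t))\big),\qquad(t,x)\in X.$$
Extend $F$ to $\mathbb R^n$ by composing it with $P_X$. Its Lipschitz constant is at most $3\sqrt{a^2+\Lambda^2}/\delta\le L$. Since $X\subset\mathbb B(0,R)$ is compact, a solution exists in $\mathbb B(0,R)$. Varying only $t$ shows that $\mathrm{sl}\ge\Lambda$ on $X$.

For two points $\chi,\chi'\in X$, write $U,r$ and $U',r'$ for the associated values. Put $p=E^{\mathsf T}x/\delta-rU$ and define $p'$ likewise, so that $U=u(p)$ and $U'=u(p')$. A direct calculation gives
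$$\varphi(\chi,\chi')=a\delta\big[\langle U,p'-p\rangle-r'(1-\langle U,U'\rangle)\big].$$
If this is nonnegative, then $\langle U,p'-p\rangle\ge0$. By Lemma 5.1, $\langle U',p-p'\rangle\le0$, and hence $\varphi(\chi',\chi)\le0$. Thus (A0) and (A2) hold.

*The oracle.* Project the query onto $X$. Let $k(x)$ be the first $k<m$ with $x_{I_k}\le\delta/2$, and let $k(x)=m$ if there is none. Then $U=U^{(k(x))}$. The oracle returns $F(t,x)$ with the $k(x)$-th entry of $U$ multiplied by $\xi/q$, where $\xi$ is Bernoulli with mean $q$. It is unbiased, and its variance is at most $a^2(1-q)/q\le\sigma^2$. So (A1) holds.

*Points with $k(x)<m$ have a large residual.* At such a point $U_m=0$, so Lemma 5.1 gives
$$\langle-EU,x\rangle\le\delta\sqrt m(1+\ln m)\le R/4.$$
The $x$-component of any element of $T(t,x)$ has the form $aEU+\beta x-h$. Here $\beta\ge0$ vanishes unless $\|x\|=R/2$, and $h\ge0$ is supported where $x_i=0$. Since $EU\le0$, the term $-h$ cannot decrease the norm. Therefore
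$$\mathrm{Res}(t,x)^2\ge\min_{\beta\ge0}\big(a^2-a\beta R/2+\beta^2R^2/4\big)=\tfrac34a^2=3\tau.\tag{5.1}$$

*Progress of an algorithm.* Put $M=\lfloor8M_0\rfloor$, and choose $b\ge8(M+1)R^2/\delta^2$. Truncate the algorithm after $M$ calls and regard its output as one further query. Let $n_j$ be the number of ones among the first $j$ Bernoulli variables.

Consider an auxiliary run in which call $j$ is answered using $k'=\min\{k(x),n_{j-1}+1\}$ and $U^{(k')}$ in place of $k(x)$ and $U$. In this run, query $j$ depends only on the algorithm's seed, the earlier Bernoulli variables, and $I_1,\dots,I_{n_{j-1}}$ (all the indices if $n_{j-1}\ge m$). If $n_{j-1}<m$, the next index $I_{n_{j-1}+1}$ is therefore still uniform in its block.

A projected query has at most $R^2/\delta^2$ coordinates above $\delta/2$. Hence
$$\mathbb P\big(k(x^j)>n_{j-1}+1\big)\le\frac{R^2}{\delta^2b}.$$
With probability at least $7/8$, none of these events occurs, and then the auxiliary and true runs coincide.

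Markov's inequality gives $\mathbb P(n_M\ge m-1)\le1/4$. If the expected number of calls is at most $M_0$ on every member, the truncation matters with probability at most $1/8$. So, with probability at least $1/2$, the output either lies outside $X$ or satisfies $k(x)<m$. By (5.1), the mean squared residual is at least $3\tau/2$ on average over the family, and hence on some member. □

**Remark 5.3.** For $\Lambda>LR/50$, the factor $Q$ is bounded. The lower bound $\Omega(\sigma^2/\tau)$ for monotone equations [9], valid for $\sqrt\tau$ small relative to $LR$, then applies. Indeed, adding a dummy variable $t$ with convex term $\Lambda|t|$ enforces (A2) without making the problem easier. Together with Theorem 5.2, this shows that the variance term of Theorem 4.4 is optimal up to logarithms for every $\Lambda$, provided $\tau$ is small.

## 6 Conclusion

A lower bound $\Lambda$ on the slope makes a Lipschitz $g$-pseudomonotone problem nearly monotone at distances below $\Lambda/L$. For single-point oracles in unrestricted dimension and small $\tau$, the resulting cost of noise is $(1+LR/\Lambda)^2\sigma^2/\tau$, up to logarithms. For $\ell_1$ regularization, a large dimension supplies the slope as long as $\|F(x^0)\|+4LR\le\lambda\sqrt n$.

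Three points remain open. The algorithm uses $L,R,\sigma$ and $\Lambda$, whereas the line search of [11] does not need $L$. We have not shown that the noise-free term $QLR/\sqrt\tau$ is optimal when $Q$ is large. Finally, the lower bound uses a constraint set and a discontinuous sample operator. It does not cover finite-valued $g$, or Lipschitz samples that may be evaluated at several points.
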